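# Determinantal Point Processes in Multiscale Flat Limits: Cluster Trees, Unequal Length-Scales and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An L-ensemble selects a subset of a finite ground set with probability proportional to a minor of a kernel matrix. Barthelmé, Tremblay, Usevich and Amblard found its limit when the single length-scale of a radial kernel goes to infinity. For smooth kernels in dimension at least two, they obtain a kernel-independent limit at certain "magic" sample sizes.

We first extend their theorems to finite ground sets that collapse to a point in an arbitrary way, at any number of scales. The kernel may be non-stationary. It must have an invertible Wronskian, and either be smooth or have a Matérn-type singularity of non-integer order. We compute all subsequential limits, for fixed and varying size, as extended L-ensembles.

We then give each coordinate its own length-scale, diverging as a power of a common parameter, and obtain the limit in closed form on every finite ground set. If the exponents avoid finitely many hyperplanes, the fixed-size limit depends on the kernel only through its smoothness, at *every* sample size. For the class of smooth kernels we determine exactly which sizes are universal.

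## Introduction

Determinantal point processes (DPPs) are a standard way of drawing a diverse subset from a collection of items [11]. Given a ground set $\Omega\subset\mathbb R^d$ of $n$ points and a kernel $\kappa$, one forms
$$L_\varepsilon=[\kappa(\varepsilon x,\varepsilon x')]_{x,x'\in\Omega}$$
and selects $X\subseteq\Omega$ with probability proportional to $\det (L_\varepsilon)_X$. This process is called an L-ensemble. The regime $\varepsilon\to0$ is the *flat limit*, a notion that comes from radial basis function interpolation [8].

Using the expansions of [4], Barthelmé, Tremblay, Usevich and Amblard [2, 3] identified the flat limit for radial kernels, when the relevant Vandermonde and Wronskian matrices have full rank. A limit is *universal* if it depends on the kernel only through its smoothness. On the line, all their fixed-size limits are universal. In higher dimension, and for smooth kernels, they prove universality at the magic sizes $m=\binom{k+d}{d}$. At other sizes their formula involves derivatives of the kernel. The spectral asymptotics of $L_\varepsilon$ have since been extended to ground sets lying on algebraic varieties, by Diab and Batenkov [7] for smooth kernels and by Usevich and Barthelmé [17] for smooth and finitely smooth ones.

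In these works the set $\varepsilon\Omega$ shrinks without changing shape. Kernels are often used with one length-scale per coordinate, however, or after a nonlinear map of the inputs [15]. The shape can then degenerate too: points may approach a subspace, or form clusters within clusters. Expansions for a fixed shape do not cover this situation.

### Contributions

We study $L_t=[\kappa(\varphi_t(x),\varphi_t(x'))]$ for arbitrary injective maps $\varphi_t:\Omega\to\mathbb R^d$ that tend to $0$. The kernel has an invertible Wronskian and a smoothness $\nu$ that is non-integer or infinite (Definition 1.1). It need not be stationary.

- Every such sequence has a subsequence along which the fixed-size L-ensembles converge for all sizes and all kernels of smoothness $\nu$. Theorem 3.5 gives the limits, and those of the rescaled varying-size ensembles. Their projective parts do not depend on the kernel.
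- For $\varphi_\varepsilon(x)=(\varepsilon^{w_1}x_1,\dots,\varepsilon^{w_d}x_d)$ with $w_i>0$, no subsequence is needed and the limit is explicit on every finite $\Omega$ (Theorem 4.1). The main flat-limit theorems of [2, 3] are the case $w=(1,\dots,1)$.
- For $w$ outside a finite union of hyperplanes, *every* sample size is universal (Theorem 5.1). The magic numbers arise because $(1,\dots,1)$ lies on these hyperplanes.
- For $\nu=\infty$ we give a necessary and sufficient condition for universality (Theorem 5.2). On a generic ground set, the universal limits of size $m<n$ obtained as $w$ varies correspond one-to-one to corner cuts (Corollary 5.3).

Here is a small example. Let $\Omega\subset\mathbb R^2$ have distinct first coordinates and not lie on a line. Take a kernel $f(\|x-y\|)$ with $f(s)=f_0+f_2s^2+f_3s^3+\cdots$ and $f_3\ne0$, such as $(1+s)e^{-s}$. Scale the coordinates by $\varepsilon$ and $\varepsilon^\theta$ with $\theta>1$, and draw three points. Let $A$ be the area of the triangle $X$, and $h,k$ the successive gaps between the first coordinates of its vertices. The limit law is
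$$
\mathbf P(X)\propto\begin{cases}A^2&\text{if }\theta<3/2,\\ 2|f_2|A^2+f_3\,h^2k^2(h+k)&\text{if }\theta=3/2,\\ h^2k^2(h+k)&\text{if }\theta>3/2.\end{cases}\tag{1}
$$
Two universal regimes are separated by one exponent at which the kernel reappears.

Several of our tools are borrowed. Graded factorisations and their Schur complements come from [4, 7, 17]. Kergin interpolation was used to control smooth covariance matrices at colliding points by Gass and Stecconi [10] and by Ancona and Letendre [1]. Trees of nested clusters are those of the Fulton–MacPherson compactification [9]. The main new step is a factorisation of *finitely smooth* kernel matrices along such a tree, in which different clusters decouple. Its proof uses vanishing moments, as in the wavelet compression of integral operators [5].

Our results have some restrictions. The ground set is finite and $n$ is fixed. We prove no rate of convergence. Integer values of $\nu$, where Matérn kernels have logarithmic terms, are excluded.

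### Practical implications

For smooth kernels, the flat limit now provides a kernel-free projection DPP of any size $m\le n$: one orders the monomials by a generic weighted degree and keeps the first $m$ that are independent on $\Omega$.

For finitely smooth kernels, unequal length-scales have stronger effects. On scattered data, a coordinate whose length-scale grows fast enough has no influence on the limit. On a grid, large enough samples become stratified, with a guaranteed number of points in every column.

### Structure of the paper

Section 1 collects definitions, and Section 2 treats an abstract family of matrices. Section 3 handles arbitrary maps $\varphi_t$, starting with the easier smooth case. Section 4 specialises to one length-scale per coordinate, and Section 5 deals with universality. Two technical proofs are in the appendices.

## 1. Definitions and background

Throughout, $n=|\Omega|\ge2$. If $\lambda,\lambda'$ are linear functionals and $k$ is a function of two variables, $k(\lambda,\lambda')$ is the result of applying $\lambda$ in the first variable and $\lambda'$ in the second. For a function $g$ of one variable, $g(\lambda,\lambda')$ refers to $g(x-y)$.

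### 1.1 Kernels and smoothness

Let $U\subset\mathbb R^d$ be an open ball centred at $0$, and $\kappa$ a symmetric positive semi-definite kernel on $U\times U$.

**Definition 1.1.** Let $\nu>0$ be a non-integer and $r=\lceil\nu\rceil$. The kernel has *smoothness* $\nu$ if
$$\kappa(x,y)=a(x,y)+g(x-y)+\rho(x,y),\qquad g(z)=(-1)^r\gamma\|z\|^{2\nu},\quad\gamma>0,$$
where $a$ is $C^{2r}$, $\rho$ is $C^{2r-2}$ everywhere and $C^{2r}$ off the diagonal, and each partial derivative of $\rho$ of order $0\le j\le 2r$ is $o(\|x-y\|^{2\nu-j})$ as $(x,y)\to(0,0)$ with $x\ne y$.

The kernel has smoothness $\nu=\infty$ if it is $C^\infty$. In that case we set $r=n$.

In both cases the *Wronskian* is
$$W=\Big[\frac{\partial_x^\alpha\partial_y^\beta\kappa(0,0)}{\alpha!\,\beta!}\Big]_{|\alpha|,|\beta|<r}.$$
We write $\mathcal K_\nu$ for the class of kernels of smoothness $\nu$ whose Wronskian is invertible, hence positive definite.

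The following fact is a form of the classical conditional positivity of powers of the distance [12].

**Lemma 1.2.** *Let $\nu<\infty$. Let $\mu\neq0$ be a finite real combination of derivatives of order less than $r$ at points of $\mathbb R^d$. If $\mu$ annihilates the polynomials of degree less than $r$, then $g(\mu,\mu)>0$.*

*Proof.* Put $E(s)=\cos s-\sum_{j<r}(-s^2)^j/(2j)!$. Repeated integration of $1-\cos s\ge0$ gives $(-1)^rE\ge0$. By rotation invariance and homogeneity,
$$g(z)=C\int E(z\cdot\xi)\,\|\xi\|^{-d-2\nu}\,d\xi,\qquad C>0 .$$
The $z$-derivatives of $E(z\cdot\xi)$ of order at most $2r-2$ are $O(\min(\|\xi\|^{2r},\|\xi\|^{2r-2}))$, locally uniformly in $z$. Since $2r-2<2\nu<2r$, the integral converges and may be differentiated $2r-2$ times. Applying $\mu$ in both variables kills the polynomial part of $E$. Hence
$$g(\mu,\mu)=C\int|\mu(e^{i\xi\cdot})|^2\|\xi\|^{-d-2\nu}\,d\xi>0.\qquad\square$$

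*Example.* Consider a kernel $\kappa=a+b\,[(x-y)^\top B\,(x-y)]^\nu$, where $a,b$ and the matrix $B$ are smooth functions of $(x,y)$, with $b(0,0)\ne0$ and $B(0,0)$ the identity. It has smoothness $\nu$ on a small ball. Indeed $\rho(x,y)=F(x,y,x-y)$, where $F(x,y,z)$ is smooth for $z\neq0$, homogeneous of degree $2\nu$ in $z$, and zero at $x=y=0$. The sign $\gamma>0$ follows from Lemma 1.2, by testing $\kappa$ on a shrinking finite difference of order $r$.

This form covers Matérn kernels of non-integer order. It also covers the kernels $f(\|x-y\|)$ of [2], where $f$ is analytic at $0$. If $f_{2r-1}$ is the first non-zero odd Taylor coefficient, then $\nu=r-\frac12$ and $g(z)=f_{2r-1}\|z\|^{2r-1}$. If there is none, then $\nu=\infty$.

For a radial kernel on $\mathbb R^d$, Bochner's theorem shows that $W$ is singular only if a non-zero polynomial vanishes on the support of the spectral measure. That support must then be a finite union of spheres. In particular, the Gaussian kernel and all the finitely smooth kernels of [2] have invertible Wronskians.

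### 1.2 Extended L-ensembles

We recall the formalism of [2, Sections 1–2] and [16]. Let $V\in\mathbb R^{n\times p}$ have rank $p\ge0$. Let $\Lambda$ be a symmetric matrix whose compression $\widetilde\Lambda$ to $(\operatorname{span}V)^\perp$ is positive semi-definite. The *extended L-ensemble* $DPP(\Lambda;V)$ gives $X\subseteq\Omega$ a mass proportional to
$$(-1)^p\det\begin{pmatrix}\Lambda_X&V_{X,:}\\ (V_{X,:})^\top&0\end{pmatrix}=[s^p]\det(\Lambda+sVV^\top)_X,\tag{2}$$
where $[s^p]$ extracts the coefficient of $s^p$.

The sum of (2) over $|X|=m\ge p$ is $\det(V^\top V)\,e_{m-p}(\widetilde\Lambda)$, with $e_j$ the $j$-th elementary symmetric polynomial of the eigenvalues. Size $m$ therefore has positive probability exactly when $p\le m\le p+\operatorname{rank}\widetilde\Lambda$. Conditioning on it gives $|DPP|_m(\Lambda;V)$. Both laws depend only on $\operatorname{span}V$ and $\widetilde\Lambda$.

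When $p=0$ these are the L-ensembles $DPP(\Lambda)$ and $|DPP|_m(\Lambda)$. When $m=p$ the mass is $\det(V_{X,:})^2$, and we speak of the *projection DPP* on $\operatorname{span}V$. Convergence of processes means convergence of the probability of every $X$.

## 2. Extended L-ensembles as limits of graded matrices

All our kernel matrices will be brought to the form below. The lemma is a counterpart for minors of the spectral results of [17], with arbitrary scales in place of powers of $\varepsilon$.

**Lemma 2.1.** *Let $L_t=P_tS_tG_tS_tP_t^\top$, with $n\times n$ factors. Assume that $P_t\to P$ invertible, that $G_t$ is symmetric and tends to a positive definite $G$, and that $S_t=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i=s_i(t)>0$. Let $\tau_t>0$ satisfy $s_i/\tau_t\to\sigma_i\in[0,\infty]$. Put*
$$I=\{i:\sigma_i=\infty\},\qquad J=\{i:0<\sigma_i<\infty\},\qquad \Sigma=\operatorname{diag}(\sigma_i)_{i\in J},$$
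$$\bar G=G_{J}-G_{J,I}G_I^{-1}G_{I,J},\qquad \Lambda=P_{:,J}\Sigma\bar G\Sigma (P_{:,J})^\top,\qquad V=P_{:,I}.\tag{3}$$
*Then $DPP(\tau_t^{-2}L_t)\to DPP(\Lambda;V)$, and $|DPP|_m(L_t)\to|DPP|_m(\Lambda;V)$ for $|I|\le m\le|I|+|J|$. At the two ends of this range, the limit is the projection DPP on the span of $P_{:,I}$ and of $P_{:,I\cup J}$ respectively.*

*Proof.* Write $\pi_B=\prod_{i\in B}s_i/\tau_t$ and $\sigma_C=\prod_{i\in C}\sigma_i$. The Cauchy–Binet formula gives
$$\det(\tau_t^{-2}L_t)_X=\sum_{|B|=|B'|=|X|}\pi_B\pi_{B'}\det(P_t)_{X,B}\,\det(G_t)_{B,B'}\,\det(P_t)_{X,B'}.$$
The ratio $\pi_B/\pi_I$ tends to $\sigma_C$ if $B=I\cup C$ with $C\subseteq J$, and to $0$ otherwise. Order the indices so that $I$ comes first. Then $\det G_{I\cup C,I\cup C'}=\det G_I\det\bar G_{C,C'}$, and so
$$\frac{\det(\tau_t^{-2}L_t)_X}{\pi_I^2\det G_I}\longrightarrow\sum_{C,C'}\sigma_C\sigma_{C'}\det P_{X,I\cup C}\,\det\bar G_{C,C'}\,\det P_{X,I\cup C'},$$
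where $C,C'\subseteq J$ have size $|X|-|I|$. The same expansion, applied to $\Lambda+sVV^\top$, identifies this sum with (2).

Since $\bar G$ is positive definite and $P$ is invertible, $\widetilde\Lambda$ has rank $|J|$. The limiting total mass is thus positive at each size in the stated range, and we may normalise. At either end of the range the sum has a single term. $\square$

## 3. The flat limit of L-ensembles (arbitrary collapse)

A *flattening* is a sequence of injective maps $\varphi_t:\Omega\to U$ with $\varphi_t\to0$. We set $L_t=[\kappa(\varphi_t(x),\varphi_t(x'))]_{x,x'\in\Omega}$.

We will separate $L_t$ into a *feature matrix* $\Phi_t$, which carries all the scales and depends on the kernel only through $\nu$, and a fixed matrix $H$.

### 3.1 Smooth kernels

For $\nu=\infty$, put
$$\Phi_t=[\varphi_t(x)^\alpha]_{x\in\Omega,\,|\alpha|<n},\qquad H=W.$$
The matrix $\Phi_t$ has rank $n$, because a product of $n-1$ affine functions can vanish at all the points but one. The next lemma is the device of [1, 10].

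**Lemma 3.1.** *If $\nu=\infty$, then $L_t=\Phi_tH_t\Phi_t^\top$ with $H_t$ symmetric and $H_t\to W$.*

*Proof.* Let $y_0,\dots,y_{n-1}$ be the points of $\varphi_t(\Omega)$. The Kergin polynomial of a smooth function $h$ is
$$\sum_{j=0}^{n-1}\int_{\Delta_j}D^jh(\theta_0y_0+\dots+\theta_jy_j)[y-y_0,\dots,y-y_{j-1}]\,d\theta=\sum_{|\alpha|<n}\lambda_\alpha(h)\,y^\alpha,$$
where $\Delta_j$ is the simplex of barycentric coordinates, with mass $1/j!$. This polynomial agrees with $h$ at every $y_i$ (see [1, Section 3.2]). Interpolating $\kappa$ in both variables gives the factorisation, with $H_t=[\kappa(\lambda_\alpha,\lambda_\beta)]$.

By the integral formula, these entries are continuous in $(y_0,\dots,y_{n-1})$, also where nodes coincide. When all nodes are $0$ the formula is Taylor's, and the entries are those of $W$. $\square$

### 3.2 Finitely smooth kernels and cluster trees

When $\nu<\infty$, each cluster of points contributes features of its own.

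**Definition 3.2.** A *cluster tree* for $(\varphi_t)$ is a finite rooted tree, independent of $t$, whose leaves are the points of $\Omega$. We denote the root by $o$ and the parent of $u$ by $u^+$. We write $x\in u$ if the leaf $x$ equals $u$ or descends from it. A node may have a single child.

Each node has a centre $y_u=y_u(t)$, with $y_x=\varphi_t(x)$ at the leaves. Each internal node has a radius $\delta_u=\delta_u(t)>0$, and by convention $\delta_{o^+}=1$. We require that:

1. $y_o\to0$, and $\delta_u/\delta_{u^+}\to0$ for every internal node $u$;
2. for $u\ne o$, the point $z_u^t=(y_u-y_{u^+})/\delta_{u^+}$ has a limit $z_u$, and siblings have distinct limits.

The columns of the feature matrix are indexed by the pairs $(u,\alpha)$, with $u$ a node and $|\alpha|<r$:
$$\Phi_t[x,(u,\alpha)]=\mathbb 1\{x\in u\}\;\delta_{u^+}^{\,\nu-|\alpha|}\,(\varphi_t(x)-y_u)^\alpha.\tag{4}$$
It has rank $n$, since the leaves contribute non-zero multiples of the coordinate vectors.

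The matrix $H$ is block diagonal. The pairs $(o,\alpha)$ form one block, equal to $W$. Each internal node $v$ gives another block $H_v$, indexed by the pairs $(u,\alpha)$ with $u^+=v$:
$$H_v[(u,\alpha),(u',\beta)]=\frac{(-1)^{|\beta|}}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}g(z_u-z_{u'}).\tag{5}$$
These entries exist because $g$ is $C^{2r-2}$. The blocks $H_v$ are in general indefinite.

### 3.3 The general theorem

**Definition 3.3.** A flattening is *regular* for smoothness $\nu$ if it has a cluster tree (not needed when $\nu=\infty$) and
$$\Phi_t=P_tS_tR_t,\qquad S_t=\operatorname{diag}(s_1,\dots,s_n),\quad s_1\ge\dots\ge s_n>0,$$
where $P_t\to P$ invertible, $R_t\to R$ of rank $n$, and all ratios $s_i/s_j$ converge in $[0,\infty]$. A size $m$ is a *gap* if $m=n$ or $s_{m+1}/s_m\to0$.

**Lemma 3.4.** *Every flattening has a regular subsequence.*

*Proof.* We build the tree downwards from $v=\Omega$. Given a set $v$ with at least two points, let $\delta_v$ be the diameter of $\varphi_t(v)$ and $y_v$ the image of one of its points. Extract a subsequence along which $(\varphi_t(x)-y_v)/\delta_v$ converges for all $x\in v$. The children of $v$ are the classes of points with equal limits. There are at least two, and their images have diameter $o(\delta_v)$. The recursion therefore ends and gives a cluster tree.

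Next take a singular value decomposition of $\Phi_t$. Its outer factors lie in compact sets, so a further extraction makes them converge, together with the ratios of singular values. $\square$

**Theorem 3.5.** *Let $\kappa\in\mathcal K_\nu$, and let $(\varphi_t)$ be a regular flattening. Then $G=RHR^\top$ is positive definite, and*
$$L_t=P_tS_t\,(G+o(1))\,S_tP_t^\top.\tag{6}$$
*Let $\tau_t>0$ be such that every $s_i/\tau_t$ converges in $[0,\infty]$, and define $I,J,\Lambda,V$ as in Lemma 2.1. Then:*

1. *$DPP(\tau_t^{-2}L_t)\to DPP(\Lambda;V)$.*
2. *$|DPP|_m(L_t)\to|DPP|_m(\Lambda;V)$ for $|I|\le m\le|I|+|J|$. The choice $\tau_t=s_m$ covers any given $1\le m\le n$.*
3. *If $m$ is a gap, the limit of $|DPP|_m(L_t)$ is the projection DPP on the span of the first $m$ columns of $P$. It is the same for all $\kappa\in\mathcal K_\nu$.*

*Proof.* For $\nu=\infty$, (6) follows from Lemma 3.1, and $RWR^\top$ is positive definite because $R$ has rank $n$. For $\nu<\infty$, both facts are proved in Appendix A. The three statements then follow from Lemma 2.1. For the last one, note that $\tau_t=s_m$ gives $I\cup J=\{1,\dots,m\}$ when $m$ is a gap. $\square$

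By Lemma 3.4, the theorem describes every limit point of these processes, for every flattening and every rescaling.

**Remark 3.6.** The proof of (6) does not use the invertibility of $W$, and that of Lemma 2.1 needs only $G_{I\cup J}$ to be positive definite. Under this weaker condition, the limits for a given $\tau_t$ also hold for singular Wronskians.

## 4. The flat limit of L-ensembles (one length-scale per coordinate)

Fix $w\in(0,\infty)^d$ and a finite set $\Omega\subset\mathbb R^d$. Let $L_\varepsilon$ be the kernel matrix for
$$\varphi_\varepsilon(x)=(\varepsilon^{w_1}x_1,\dots,\varepsilon^{w_d}x_d).$$

### 4.1 Features and their orders

Let $b_1<\dots<b_q$ be the distinct values of the $w_i$, and put $b_0=0$. The vector $x^{(\ell)}$ keeps the coordinates of $x$ with $w_i=b_\ell$ and sets the others to zero. Write $x\sim_\ell x'$ if $x^{(j)}=x'^{(j)}$ for $1\le j\le\ell$, and call the equivalence classes in $\Omega$ the *$\ell$-fibres*. The only $0$-fibre is $\Omega$, and the $q$-fibres are single points.

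A *label* is a pair $(\ell,\alpha)$ with $0\le\ell\le q$, $|\alpha|<r$, and $\alpha_i=0$ whenever $w_i\le b_\ell$. When $\nu=\infty$ we allow only $\ell=0$. The *features* with this label are the vectors $(x^\alpha\mathbb 1\{x\in u\})_{x\in\Omega}$, for $u$ an $\ell$-fibre. Their *order* is
$$\operatorname{ord}(0,\alpha)=w\cdot\alpha,\qquad \operatorname{ord}(\ell,\alpha)=w\cdot\alpha+(\nu-|\alpha|)\,b_\ell\quad(\ell\ge1).$$

Let $F_\omega$ and $F_{<\omega}$ be the spans of the features of order at most $\omega$ and less than $\omega$. Let $Q_\omega$ be an orthonormal basis of $F_\omega\cap F_{<\omega}^\perp$, and call $\omega$ *critical* if this space is non-zero. We write $Q_{<\omega}$ for the concatenation of the $Q_{\omega'}$ with $\omega'<\omega$.

Finally, define the $n\times n$ matrices
$$M^{\omega,\omega'}[x,x']=\sum_\ell\ \sum_{\substack{\operatorname{ord}(\ell,\alpha)=\omega\\ \operatorname{ord}(\ell,\beta)=\omega'}}x^\alpha\,x'^\beta\,h^\ell_{\alpha\beta}(x,x'),\tag{7}$$
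where $h^0_{\alpha\beta}=W_{\alpha\beta}$ and, for $\ell\ge1$,
$$h^\ell_{\alpha\beta}(x,x')=\mathbb 1\{x\sim_{\ell-1}x'\}\,\frac{(-1)^{|\beta|}}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}g\big(x^{(\ell)}-x'^{(\ell)}\big).$$

### 4.2 Limiting process

**Theorem 4.1.** *Let $\kappa\in\mathcal K_\nu$ and $w\in(0,\infty)^d$, and let $\Omega$ be any finite ground set. The matrix with blocks $G_{\omega,\omega'}=Q_\omega^\top M^{\omega,\omega'}Q_{\omega'}$, indexed by the critical orders, is positive definite. For critical $\omega$ put*
$$\Lambda_\omega=Q_\omega\big(G_{\omega,\omega}-G_{\omega,<\omega}\,G_{<\omega,<\omega}^{-1}\,G_{<\omega,\omega}\big)Q_\omega^\top,$$
*and put $\Lambda_\omega=0$ otherwise. Then, for all $\omega\in\mathbb R$ and $c>0$, as $\varepsilon\to0$,*
$$DPP(c\,\varepsilon^{-2\omega}L_\varepsilon)\to DPP(c\Lambda_\omega;Q_{<\omega}),$$
$$|DPP|_m(L_\varepsilon)\to|DPP|_m(\Lambda_\omega;Q_{<\omega})\qquad\text{for }\dim F_{<\omega}\le m\le\dim F_\omega .$$

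*Proof.* For $\nu<\infty$, take the tree whose nodes at depth $\ell$ are the $\ell$-fibres. Give the fibre $u$ of $x$ the centre $\varphi_\varepsilon(x^{(1)}+\dots+x^{(\ell)})$ and, if $\ell<q$, the radius $\varepsilon^{b_{\ell+1}}$. This is a cluster tree, with $\delta_{u^+}=\varepsilon^{b_\ell}$ and $z_u=x^{(\ell)}$.

By (4), column $(u,\alpha)$ of $\Phi_\varepsilon$ vanishes unless $(\ell,\alpha)$ is a label. In that case it is the corresponding feature multiplied by $\varepsilon^{\operatorname{ord}(\ell,\alpha)}$. The columns have this form for $\nu=\infty$ too. Thus $\Phi_\varepsilon=\sum_\omega\varepsilon^\omega\Phi^{[\omega]}$, where $\Phi^{[\omega]}$ contains the features of order $\omega$ and has zeros in all other columns.

Let $P$ be the orthogonal matrix formed by the $Q_\omega$ in increasing order. Let $S_\varepsilon$ be diagonal, with entry $\varepsilon^\omega$ for each column of $Q_\omega$. Since $Q_\omega$ is orthogonal to all features of lower order, the corresponding rows of $R_\varepsilon=S_\varepsilon^{-1}P^\top\Phi_\varepsilon$ tend to $Q_\omega^\top\Phi^{[\omega]}$.

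These limiting rows are independent. Indeed, a vector of $\operatorname{span}Q_\omega$ that is orthogonal to the features of order $\omega$ is orthogonal to $F_\omega$, and so is zero. Different orders use disjoint columns, so $R$ has rank $n$ and the flattening is regular.

Comparing (5) and (7) gives $\Phi^{[\omega]}H(\Phi^{[\omega']})^\top=M^{\omega,\omega'}$. It remains to apply Theorem 3.5 with $\tau=c^{-1/2}\varepsilon^\omega$. $\square$

Nothing is lost by restricting attention to powers of $\varepsilon$.

**Proposition 4.2.** *Let $\kappa\in\mathcal K_\nu$ and $\beta_t>0$. Let $\varphi_t(x)=(\varepsilon_1(t)x_1,\dots,\varepsilon_d(t)x_d)$, with arbitrary positive $\varepsilon_i(t)\to0$. Every limit point of $DPP(\beta_tL_t)$ or of $|DPP|_m(L_t)$ is one of the laws of Theorem 4.1, for some $w,\omega,c$, after multiplying the coordinates of $\Omega$ by positive constants.*

*Proof.* See Appendix B. $\square$

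### 4.3 Two useful special cases

The formula simplifies at the lowest orders and at the highest one. Let $V_\omega$ and $V_{<\omega}$ be the Vandermonde matrices on $\Omega$ of the monomials of degree less than $r$ with $w\cdot\alpha=\omega$ and $w\cdot\alpha<\omega$. With the same indexing, put
$$\bar W_\omega=W_{\omega,\omega}-W_{\omega,<\omega}W_{<\omega,<\omega}^{-1}W_{<\omega,\omega}.$$

**Corollary 4.3.** *Suppose that $\omega\le\nu b_1$ and that $V_{<\omega}$ has full column rank. In Theorem 4.1 one may replace $(\Lambda_\omega;Q_{<\omega})$ by*
$$\Big(V_\omega\bar W_\omega V_\omega^\top+\big[g(x^{(1)}-x'^{(1)})\big]_{x,x'}\ ;\ V_{<\omega}\Big),$$
*where the term in $g$ is present only if $\omega=\nu b_1$.*

*Proof.* Labels with $\ell\ge1$ have order at least $\nu b_1$, with equality only for $(1,0)$. All features of order less than $\omega$ are therefore monomials. For $\omega'<\omega$ the matrices $Q_{\omega'}^\top V_{\omega'}$ are square and invertible, and they cancel from the Schur complement. Hence $\Lambda_\omega$ is the compression of the stated matrix to $F_{<\omega}^\perp$. $\square$

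If $\nu<\infty$ and the vectors $x^{(1)}$, $x\in\Omega$, are distinct, then $F_{\nu b_1}=\mathbb R^\Omega$ and no higher order is critical. A coordinate with $w_i>\max(1,\nu)\,b_1$ then appears nowhere in the limit.

*Example.* We derive (1), where $\nu=3/2$, $w=(1,\theta)$ and $W=\operatorname{diag}(f_0,2|f_2|,2|f_2|)$. If $\theta<3/2$, then $F_\theta=\operatorname{span}(1,x_1,x_2)$, and the projection DPP on this space has mass $4A^2$.

Otherwise take $\omega=3/2$, so that $V_{<\omega}=[1,x_1]$. With $X$ sorted by first coordinate, the mass (2) equals $\mu^\top\Lambda_X\mu$, where $\mu=(k,-h-k,h)^\top$. The term $f_3|x_1-x_1'|^3$ contributes $4f_3h^2k^2(h+k)$. When $\theta=3/2$ there is also the term $2|f_2|x_2x_2'$, which contributes $8|f_2|A^2$.

**Corollary 4.4.** *Suppose that $\nu<\infty$ and $\omega=\nu b_q$. Let $V$ be a basis of the functions on $\Omega$ whose restriction to each $(q-1)$-fibre is a polynomial of degree less than $r$. In Theorem 4.1 one may replace $(\Lambda_\omega;Q_{<\omega})$ by*
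$$\Big(\big[\mathbb 1\{x\sim_{q-1}x'\}\,g(x-x')\big]_{x,x'}\ ;\ V\Big).$$
*In particular, for every $w$ and every $\operatorname{rank}V\le m\le n$, the fixed-size limit is the same for all $\kappa\in\mathcal K_\nu$.*

*Proof.* The label $(q,0)$ has order $\omega$, and its features span $\mathbb R^\Omega$. All other labels have $\ell<q$ and lower order. Their features lie in $\operatorname{span}V$, and those with $\ell=q-1$ span it. By (7), $G_{\omega,<\omega}=0$ and $M^{\omega,\omega}$ is the stated matrix. The factor $\gamma$ cancels at fixed size. $\square$

*Example.* Let $\Omega$ be a planar grid with $N$ columns, each of at least $r$ points, and take $w_1<w_2$ and $m\ge rN$. The limiting mass is a product over the columns of univariate masses, and every column receives at least $r$ points. For $\nu=1/2$, the univariate formula of [2, Section 4.2] shows that the mass is proportional to the product of the vertical gaps between consecutive selected points in each column.

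**Remark 4.5.** Take $w=(1,\dots,1)$ and a radial kernel. Corollary 4.3 at integer $\omega$ gives Theorem 5.4 of [2], and Corollary 4.4 gives Theorem 5.3 of [2]. The varying-size statements with $2\omega\in\mathbb N$ give Theorem 6.4 of [2]. Remark 3.6 covers kernels for which only the relevant leading block of $W$ is invertible.

## 5. Universal and non-universal limits

From now on, a fixed-size limit is called *universal* if it is the same for all $\kappa\in\mathcal K_\nu$.

### 5.1 Universality at every size

We say that $w$ is *resonant* if there are multi-indices with $|\alpha|,|\beta|<r$ such that one of the following holds:

- $\alpha\ne\beta$ and $w\cdot\alpha=w\cdot\beta$;
- $\nu<\infty$ and $w\cdot\alpha=w\cdot\beta+(\nu-|\beta|)w_i$ for some $i$.

Each of these finitely many equations defines a proper hyperplane. For the second kind, this is because $\nu$ is not an integer. The hyperplanes depend only on $d$ and $\nu$, or on $d$ and $n$ when $\nu=\infty$.

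**Theorem 5.1.** *Let $w\in(0,\infty)^d$ be non-resonant. For every ground set of $n$ points and every $1\le m\le n$, the limit of $|DPP|_m(L_\varepsilon)$ is universal.*

*For $\nu=\infty$, list the monomials of degree less than $n$ by increasing $w\cdot\alpha$, and discard each one that is, on $\Omega$, a combination of earlier ones. The limit is the projection DPP on the span of the first $m$ that remain.*

*Proof.* By non-resonance, a label $(0,\alpha)$ shares its order with no other label. Each critical order is thus of one of two types. Either it is carried by a single monomial, and $Q_\omega$ has one column, or it is carried only by labels with $\ell\ge1$. By (7), $M^{\omega,\omega'}=0$ when the types differ. When both orders are of the second type, $M^{\omega,\omega'}$ is $\gamma$ times a matrix that depends only on $\Omega$, $w$ and $\nu$.

If $m=\dim F_\omega$ for some $\omega$, the limit is the projection DPP on $F_\omega$, which does not involve the kernel. For $\nu=\infty$ only the first type occurs, so this covers every $m$ and gives the stated description.

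Otherwise $\dim F_{<\omega}<m<\dim F_\omega$ for some $\omega$, which must be of the second type. The Schur complement in $\Lambda_\omega$ then involves only orders of that type. So $\Lambda_\omega$ is $\gamma$ times a kernel-free matrix, and $\gamma$ cancels at fixed size. $\square$

In dimension one there are no resonances, and we recover the univariate universality of [2]. For $d\ge2$ and $r\ge2$, the weight $(1,\dots,1)$ is resonant. Equation (1) shows that a resonance of the second kind can also destroy universality.

### 5.2 A converse for smooth kernels

For smooth kernels, the gaps are exactly the universal sizes.

**Theorem 5.2.** *Let $\nu=\infty$, let $(\varphi_t)$ be a regular flattening, and let $1\le m\le n$. The limit of $|DPP|_m(L_t)$ is universal if and only if $m$ is a gap.*

*Proof.* Sufficiency is part of Theorem 3.5. Suppose that $m$ is not a gap, and take $\tau_t=s_m$. Then $j=m-|I|$ satisfies $0<j<|J|$.

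Every positive definite $W$ is the Wronskian of a kernel in $\mathcal K_\infty$, namely $\sum W_{\alpha\beta}x^\alpha y^\beta$. Since $R$ has rank $n$, the matrix $G=RWR^\top$ takes all positive definite values, and so does $\Sigma\bar G\Sigma$.

Let $\Sigma\bar G\Sigma$ approach the orthogonal projector on a $j$-dimensional subspace $E\subset\mathbb R^J$. By (2) and (3), the limit law approaches the projection DPP on $\operatorname{span}V\oplus P_{:,J}E$. Universality would make these projection DPPs equal for all $E$.

A projection DPP determines the Plücker coordinates of its subspace up to signs and a common factor. Only finitely many subspaces can therefore share one law. There are infinitely many $E$, which is a contradiction. $\square$

The converse concerns the whole class $\mathcal K_\infty$, and a subclass may have more kernel-independent sizes. For example, for radial kernels and $w=(1,\dots,1)$, the matrix $\bar W_1$ is a multiple of the identity. The limits with $m\le d+1$ on a generic ground set are then the same for all such kernels.

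Following Onn and Sturmfels [13], a *corner cut* is a set $B=\{\alpha\in\mathbb N^d:w\cdot\alpha\le\omega\}$ with $w\in(0,\infty)^d$.

**Corollary 5.3.** *Let $\nu=\infty$ and $1\le m<n$. Suppose that the coordinates of the points of $\Omega$ are algebraically independent over $\mathbb Q$, as holds for almost every $\Omega$. As $w$ ranges over $(0,\infty)^d$, the universal limits of size $m$ are exactly the laws*
$$\mathbf P(X)\propto D_B(X)^2,\qquad D_B(X)=\det[x^\alpha]_{x\in X,\,\alpha\in B},$$
*with $B$ a corner cut of size $m$. Distinct corner cuts give distinct laws.*

*Proof.* For any finite set $B$ of multi-indices, $D_B$ is a non-zero integer polynomial in the coordinates of $|B|$ points. Any $n$ distinct monomials are thus independent on $\Omega$.

The gaps are the dimensions of the spaces $F_\omega$. So $m$ is a gap exactly when some set $\{\alpha:|\alpha|<n,\ w\cdot\alpha\le\omega\}$ has $m$ elements. The degree restriction is then superfluous, because a monomial of degree $n-1$ already has at least $n$ divisors. The first claim now follows from Theorems 3.5 and 5.2.

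If $B\ne B'$, the polynomials $D_B$ and $D_{B'}$ have no monomial in common. Hence $(D_B/D_{B'})^2$ is a non-constant symmetric rational function of $m$ points. By algebraic independence, its value changes when one point of $X$ is replaced by a point of $\Omega\setminus X$. The two laws therefore differ. $\square$

Under these assumptions, and for fixed $d\ge2$, the number of universal limits of size $m$ lies between constant multiples of $m^{d-1}\log m$ and $(m\log m)^{d-1}$, by the counts of corner cuts in [6, 18]. The selection of monomials in Theorem 5.1 is the one used in the Gröbner basis approach to experimental design [14].

## 6. To conclude

Extended L-ensembles describe the limit of an L-ensemble however a finite ground set collapses, for all kernels in $\mathcal K_\nu$. The critical scalings and the projective part of the limit are determined by the points and by $\nu$. With one power-law length-scale per coordinate, any further dependence of the fixed-size limit on the kernel is confined to resonant exponents.

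Some questions remain. For finite $\nu$ we give sufficient conditions for universality, and we have no analogue of Theorem 5.2. We have also left aside integer $\nu$, limits in which some length-scales stay finite, and continuous ground sets.

## Appendix A. Proof of Theorem 3.5 for finite smoothness

We prove (6) and the positivity of $G$. Constants $C$ do not depend on $t$, and $t$ is large.

**Step 1: an exact factorisation.** Let $T_uh$ be the Taylor polynomial of $h$ of degree $r-1$ at $y_u$. For $|\alpha|<r$ define
$$\lambda_{o,\alpha}(h)=\frac{\partial^\alpha h(y_o)}{\alpha!},\qquad \lambda_{u,\alpha}(h)=\delta_{u^+}^{\,|\alpha|-\nu}\,\frac{\partial^\alpha(h-T_{u^+}h)(y_u)}{\alpha!}\quad(u\ne o).$$
For a leaf $x$ we have $h(y_x)=T_xh(y_x)$. Telescoping along the path from $o$ to $x$ gives
$$h(y_x)=T_oh(y_x)+\sum_{u\ne o,\ x\in u}T_u(h-T_{u^+}h)(y_x)=\sum_{u,\alpha}\Phi_t[x,(u,\alpha)]\,\lambda_{u,\alpha}(h).$$
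Applying this to both variables of $\kappa$, we obtain
$$L_t=\Phi_tH_t\Phi_t^\top,\qquad H_t=[\kappa(\lambda_{u,\alpha},\lambda_{u',\beta})].$$
Thus (6) will follow from $R_tH_tR_t^\top\to RHR^\top$.

**Step 2: basic estimates.** We say that $\lambda_{u,\alpha}$ *belongs to* $u^+$. The functionals $\lambda_{o,\alpha}$ belong to the formal node $o^+$, which counts as an ancestor of every node.

For an internal node $v$, let $B_v$ be the closed ball with centre $y_v$ and radius $C_0\delta_v$. Choose $C_0$ so that $B_v$ contains the centres of all descendants of $v$. A functional $\lambda$ that belongs to $v$ has two properties.

- **(a)** It is a combination, with bounded coefficients, of boundedly many functionals $h\mapsto\delta_v^{|\beta|-\nu}\partial^\beta h(p)$, with $|\beta|<r$ and $p\in B_v$. This follows by expanding $T_vh$.
- **(b)** If $h$ is $C^r$ near $B_v$, then $|\lambda(h)|\le C\delta_v^{\,r-\nu}\max_{|\beta|=r}\sup_{B_v}|\partial^\beta h|$. This is Taylor's remainder estimate.

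Property (a) also holds for $v=o^+$, with $p=y_o$.

Write $\psi(x,y)=g(x-y)+\rho(x,y)$. Near the origin, its derivatives of order $j\le2r$ satisfy
$$|\partial^j\psi(x,y)|\le C\|x-y\|^{2\nu-j}\tag{8}$$
for $x\ne y$. By continuity this extends to $x=y$ when $j\le2r-2$.

By (b), the smooth part $a$ contributes $o(1)$ to every entry of $H_t$ outside the root block. The root block of $H_t$ tends to $W$ by continuity.

**Step 3: different clusters decouple.** Let $\lambda$ and $\lambda'$ belong to distinct nodes $v$ and $v'$. We show that $\psi(\lambda,\lambda')\to0$.

Suppose first that neither node is an ancestor of the other, and let $\delta$ be the radius of their last common ancestor. By Definition 3.2, $\delta_v$ and $\delta_{v'}$ are $o(\delta)$, while the distances between points of $B_v$ and points of $B_{v'}$ are of exact order $\delta$. Using (b) in both variables, and then (8),
$$|\psi(\lambda,\lambda')|\le C(\delta_v\delta_{v'})^{r-\nu}\,\delta^{2\nu-2r}\to0 .$$

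Suppose next that $v$ is an ancestor of $v'$, possibly $v=o^+$. Take one of the pairs $(p,\beta)$ in the expansion (a) of $\lambda$, and put $D=\delta_{v'}+\|p-y_{v'}\|$. Then $\delta_{v'}\le D\le C\delta_v$. We claim that
$$|\lambda'(\partial_x^\beta\psi(p,\cdot))|\le C\,\delta_{v'}^{\,r-\nu}D^{2\nu-r-|\beta|}.\tag{9}$$

If $\|p-y_{v'}\|\ge2C_0\delta_{v'}$, every point of $B_{v'}$ is at a distance of exact order $D$ from $p$. Then (9) follows from (b) and (8).

If not, $D$ is of exact order $\delta_{v'}$. We apply (a) to $\lambda'$ and use (8), with derivatives of order at most $2r-2<2\nu$. This bounds the left side by $C\delta_{v'}^{\nu-|\beta|}$, which is again (9).

Now put $\theta=\min(r-\nu,\ \nu-r+1)>0$. Multiplying (9) by $\delta_v^{|\beta|-\nu}$, we see that each term of $\psi(\lambda,\lambda')$ is at most
$$C\Big(\frac{\delta_{v'}}{D}\Big)^{r-\nu}\Big(\frac{D}{\delta_v}\Big)^{\nu-|\beta|}\le C\Big(\frac{\delta_{v'}}{\delta_v}\Big)^{\theta}\to0 .$$
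All off-diagonal blocks of $H_t$ therefore tend to zero.

**Step 4: the diagonal blocks.** If $\lambda$ and $\lambda'$ both belong to the internal node $v$, then (a) and the hypothesis on $\rho$ give $\rho(\lambda,\lambda')\to0$. Hence $\kappa(\lambda,\lambda')=g(\lambda,\lambda')+o(1)$.

Fix $\xi\in\mathbb R^n$, and put $\eta^t=R_t^\top\xi$, which tends to $\eta=R^\top\xi$. Since $R_t=S_t^{-1}P_t^{-1}\Phi_t$, we can write $\eta^t=\Phi_t^\top c^t$ for some $c^t\in\mathbb R^\Omega$. Define
$$\mu_v^t(h)=\sum_{u^+=v}\ \sum_{|\alpha|<r}\eta^t_{u,\alpha}\frac{\partial^\alpha h(z_u^t)}{\alpha!},\qquad \tilde\mu_v^t(h)=\mu_v^t(h)-\sum_{|\beta|<r}\mu_v^t(z^\beta)\frac{\partial^\beta h(0)}{\beta!}.$$
Let $\mu_v$ be defined like $\mu_v^t$, with the limits $\eta_{u,\alpha}$ and $z_u$. A change of variables gives
$$\sum_{u^+=v}\sum_\alpha\eta^t_{u,\alpha}\lambda_{u,\alpha}(h)=\delta_v^{-\nu}\,\tilde\mu_v^t\big(h(y_v+\delta_v\,\cdot)\big).$$
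Because $g$ is homogeneous of degree $2\nu$, the block of $v$ contributes $g(\tilde\mu_v^t,\tilde\mu_v^t)+o(1)$ to $(\eta^t)^\top H_t\eta^t$.

Taylor's formula at $z_u^t$ is exact for $z^\beta$ when $|\beta|<r$. Inserting $\eta^t=\Phi_t^\top c^t$ and (4), we find
$$\mu_v^t(z^\beta)=\delta_v^{\,\nu}\sum_{x\in v}c^t_x\Big(\frac{\varphi_t(x)-y_v}{\delta_v}\Big)^{\beta}=\Big(\frac{\delta_v}{\delta_{v^+}}\Big)^{\nu-|\beta|}\eta^t_{v,\beta}\longrightarrow0 .\tag{10}$$
The correction in $\tilde\mu_v^t$ thus vanishes in the limit. The derivatives of $g$ of order at most $2r-2$ are continuous, so $g(\tilde\mu_v^t,\tilde\mu_v^t)\to g(\mu_v,\mu_v)$. Together with Step 3 and (5), this gives
$$\xi^\top R_tH_tR_t^\top\xi\longrightarrow\eta_o^\top W\eta_o+\sum_{v\text{ internal}}g(\mu_v,\mu_v)=\xi^\top RHR^\top\xi ,\tag{11}$$
where $\eta_o=(\eta_{o,\alpha})_\alpha$. The matrices are symmetric and $\xi$ is arbitrary, so (6) follows.

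**Step 5: positivity.** By (10), each $\mu_v$ annihilates the polynomials of degree less than $r$. By Lemma 1.2, every term in the middle expression of (11) is non-negative.

If $\xi\ne0$, then $\eta\ne0$ because $R$ has rank $n$. Either $\eta_o\ne0$, or some $\mu_v$ has a non-zero coefficient. In the latter case $\mu_v\ne0$, since siblings have distinct positions $z_u$. In both cases one term is strictly positive, so $G$ is positive definite. $\square$

## Appendix B. Proof of Proposition 4.2

Start from a subsequence along which the law converges, and extract further so that all ratios $\varepsilon_i/\varepsilon_j$ converge in $[0,\infty]$. This sorts the coordinates into levels $\ell=1,\dots,q$ of comparable $\varepsilon_i$, from largest to smallest. Let $\delta_\ell$ be one of the $\varepsilon_i$ of level $\ell$, and put $\delta_0=1$.

Define fibres, labels and features from these levels as in Section 4.1. The fibres again form a cluster tree, now with radius $\delta_{\ell+1}$ at depth $\ell$. A feature with label $(\ell,\alpha)$ enters $\Phi_t$ with the factor
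$$\theta_{\ell,\alpha}=\delta_\ell^{\,\nu-|\alpha|}\prod_i\varepsilon_i^{\alpha_i},$$
where the first factor is read as $1$ when $\ell=0$.

Put $\tau_t=\beta_t^{-1/2}$. Extract once more, so that all ratios between the numbers $1$, $\varepsilon_i$, $\theta_{\ell,\alpha}$ and $\tau_t$ converge in $[0,\infty]$. Group the labels whose factors are comparable, and use one factor from each group in place of $\varepsilon^\omega$ in the proof of Theorem 4.1. That proof shows that the flattening is regular. The only change is that the columns of $R$ and the coordinates of the $z_u$ are multiplied by positive limiting ratios.

The data $P,R,H,\sigma$ in Theorem 3.5 are thus determined by $\Omega$, $\kappa$ and the limits of these finitely many ratios. This includes the fixed-size case, where $\tau_t=s_m$ is one of the $\theta_{\ell,\alpha}$. It remains to reproduce the same limits with power laws.

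The logarithm of each ratio is a linear form in
$$\zeta_t=(\log\varepsilon_1,\dots,\log\varepsilon_d,\log\tau_t).$$
Let $Z$ be the common kernel of the forms that have a finite limit, and write $\zeta_t=\zeta_t'+\zeta_t''$ with $\zeta_t'\in Z^\perp$ and $\zeta_t''\in Z$. Then $\zeta_t'$ converges to some $\zeta'$. Each remaining form, evaluated at $\zeta_t''$, still tends to its limit $\pm\infty$. Fix $t_0$ so large that all these forms have the sign of their limit at $\zeta_{t_0}''$.

Along the ray $\zeta'+\log(1/\varepsilon)\,\zeta_{t_0}''$, as $\varepsilon\to0$, every ratio has the same limit as before. This ray has the form $\varepsilon_i=e_i\varepsilon^{w_i}$ and $\tau=c^{-1/2}\varepsilon^\omega$, with $e_i,c>0$. Moreover $w_i>0$, because $\varepsilon_i\to0$. Theorem 4.1, applied to the ground set $\operatorname{diag}(e_1,\dots,e_d)\,\Omega$, identifies the limit. $\square$
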